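# Worst-Case Rate of Distributed Dual Descent for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao's distributed algorithm for linear programming sweeps through $M$ subblocks in Gauss–Seidel order and updates the multipliers by descent. Its residuals were estimated to be $O(k^{-1/2})$ when the multipliers stay bounded, and a faster rate was anticipated. We determine how much faster the rate can be, among bounds that are uniform in the dimension and proportional to a weighted diameter of the box. For constant parameters and bounded multipliers, the best exponent $\nu_M$ in a last-iterate bound $O(k^{-\nu})$ on the consensus residual satisfies
$$\frac12+\frac1{8(M+2)}\le \nu_M\le\frac12+\frac{11}{M}\qquad(M\ge7).$$
The first inequality holds for every $M$. Thus the estimate can be improved for each $M$, but $1/2$ is the best exponent valid for all $M$. Under the same hypotheses, the augmented Lagrangian gap and the best residual so far are $O(1/k)$, and this order is optimal for $M\ge7$. The program that is slow near iteration $k$ has $O(\log k)$ variables.

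**Mathematics Subject Classification:** 90C05, 90C06, 90C25, 68W15, 68W40

## I. Introduction

The question treated here comes from an algorithm that Tao [1] designed for the very large linear programs of turbulence modeling. It splits the constraints among $N$ consensus blocks and the variables among $M$ subblocks, and it moves both the primal and the dual variables downhill on the augmented Lagrangian. Assuming bounded multipliers, [1] shows that the residuals are square summable and infers a rate of $O(k^{-1/2})$. It describes this estimate as crude, expects a faster rate, and leaves the rate of the Lagrangian values open. The sequel [2] gives the same estimate. The closest independent result is that of Sun and Sun [3], who obtain an $O(\epsilon^{-2})$ iteration bound for one-block dual descent on weakly convex problems under a regularity condition.

We study bounds whose constants do not depend on the dimension or on the conditioning of the program, since neither is under control at the intended scale. Such a bound cannot come from square summability alone, which allows large residuals at sparse iterations. It turns out that the algorithm does produce late bursts, and that the number of subblocks governs how large they can be.

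All results below concern runs with bounded multipliers.

(i) If the parameters vary within a fixed ratio, the Lagrangian gap and the best residual are $O(1/k)$. This step adapts the recursion of Beck and Tetruashvili [4] for block coordinate descent.

(ii) The decrease of the Lagrangian over a time window is controlled by the primal step at its left end and the residual at its right end. Hardy's inequality [5] then limits how much of the decrease can occur in one iteration. For constant parameters, the last-iterate rate is $O(k^{-1/2-1/(8M+16)})$.

(iii) For $M\ge7$ and any constant parameters common to the consensus blocks, we construct programs on which groups of variables empty into one another at geometrically increasing speeds. A fixed-point argument supplies initial multipliers that keep the run bounded.

(iv) These runs show that the gain over the exponent $1/2$ is at most $11/M$. The gain remains $O(1/M)$ when the constraint matrix of each subblock is scaled down to any fixed size, a preconditioning recommended in [1].

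Section II states the rate problem and Sec. III collects the consequences of the update rules. The upper bounds are proved in Sec. IV and the slow programs are built in Sec. V. Section VI discusses scope and related work.

## II. Formulation of the Rate Problem

The program is to minimize a linear function $f(Z)$ over a box, subject to affine constraints $G_i(Z)\le0$, $i=1,\dots,N$. An equality is written as two inequalities. The algorithm of [1] introduces copies $X_i$ of $Z$ and bounded nonnegative slacks, and minimizes $\sum_i f(X_i)$ subject to
$$Z-X_i+Y_i^+=0,\qquad X_i-Z+Y_i^-=0,\qquad G_i(X_i)+Y_i=0. \tag{1}$$
Each $X_i$ consists of subvectors $X_{i,1},\dots,X_{i,M}$, and $G_{i,l}$ denotes the matrix that multiplies $X_{i,l}$.

We collect the variables into $M+2$ blocks. These are $w_l=(X_{1,l},\dots,X_{N,l})$ for $l\le M$, then $w_{M+1}=Z$, and finally the vector $w_{M+2}$ of all slacks. Multiply the rows (1) by $\sqrt{\rho_i}$, where $\rho_i>0$ is the penalty parameter, and divide their multipliers by $\sqrt{\rho_i}$. The problem and its augmented Lagrangian become
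$$f^*=\min\{\langle c,w\rangle: Aw=b,\ w\in\Omega\},\qquad L(w,\mu)=\langle c,w\rangle+\langle\mu,Aw-b\rangle+\tfrac12\|Aw-b\|^2,$$
where $\Omega=\prod_l\Omega_l$ is a compact box and $A=(A_1,\dots,A_{M+2})$.

Let $\Sigma^k$ be the diagonal matrix of the proximal weights at iteration $k$. Its entries are $\sigma_i^k$ on $X_i$, $N\tau^k$ on $Z$, and the slack weights on the slacks. Let $\Gamma^k$ be the diagonal matrix of the dual step sizes divided by $\rho_i$. We assume
$$0\prec\Sigma\preceq\Sigma^k\preceq\lambda\Sigma,\qquad 0\prec\Gamma\preceq\Gamma^k\preceq\lambda\Gamma \tag{2}$$
for fixed diagonal matrices $\Sigma,\Gamma$ and some $\lambda\ge1$. Constant parameters correspond to $\lambda=1$.

Write $A^TA=D+U+U^T$, with $D$ block diagonal and $U$ strictly block upper triangular. With $\|x\|_W^2=\langle Wx,x\rangle$, define
$$W=\Sigma+\tfrac12D,\qquad R=\max_{w,w'\in\Omega}\|w-w'\|_W,\qquad p=\max\{M+2,\lambda\}.$$
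A run of the algorithm is called *bounded* if its multipliers are bounded.

**Definition 1.** Fix $N$ and constant positive parameters common to all consensus blocks. The exponent $\nu_M$ is the supremum of the numbers $\nu$ for which there is a constant $C$ such that
$$\max_i\|Z^k-X_i^k+Y_i^{+,k}\|\le CR\,k^{-\nu}\qquad(k\ge3)$$
for every program with $M$ subblocks, of any dimension, and every bounded run.

The left side is the consensus residual on which the estimate in [1] is based.

## III. Update Rules and Their First-Order Consequences

In this notation, the primal updates and the descent rule of [1] read
$$w_l^{k+1}=\arg\min_{w_l\in\Omega_l}\Big\{L(w^{k+1}_{<l},w_l,w^k_{>l},\mu^k)+\tfrac12\|w_l-w_l^k\|^2_{\Sigma_l^k}\Big\},\qquad \mu^{k+1}=\mu^k-\Gamma^kr^{k+1}, \tag{3}$$
where $w^0\in\Omega$ and $r^k=Aw^k-b$. Put
$$\delta^k=w^{k+1}-w^k,\qquad L^k=L(w^k,\mu^k),\qquad d_k=\|\delta^k\|_W^2+\|r^{k+1}\|_\Gamma^2,\qquad B^k=\Sigma^k-U.$$
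The optimality conditions of the subproblems combine into
$$c+A^T(\mu^k+r^{k+1})+B^k\delta^k+\zeta^{k+1}=0, \tag{4}$$
where $\zeta^{k+1}$ lies in the normal cone of $\Omega$ at $w^{k+1}$. Hence $\sqrt{d_k}$ controls both infeasibility and the error in stationarity. We also have
$$B^k+(B^k)^T+A^TA=2\Sigma^k+D\succeq2W, \tag{5}$$
with equality for constant parameters.

**Lemma 1.** *For all $k\ge0$, all vectors $x,x'$, and all $w\in\Omega$:*

(i) $|\langle B^kx,x'\rangle|\le\sqrt2\,p\,\|x\|_W\|x'\|_W$;

(ii) $L(w^{k+1},\mu^k)-L(w,\mu^k)\le\langle B^k\delta^k,w-w^{k+1}\rangle$;

(iii) $L^k\ge L(w^{k+1},\mu^k)\ge L^{k+1}$ *and* $L^k-L^{k+1}\ge d_k$.

*Proof.* There are at most $p^2/2$ pairs $l<l'$. The Cauchy–Schwarz inequality therefore gives
$$|\langle Ux,x'\rangle|\le\sum_{l<l'}\|A_lx'_l\|\,\|A_{l'}x_{l'}\|\le\sqrt2\,p\,\|x\|_{D/2}\|x'\|_{D/2}.$$
Adding $|\langle\Sigma^kx,x'\rangle|\le\lambda\|x\|_\Sigma\|x'\|_\Sigma$ proves (i).

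Expanding the quadratic $L(\cdot,\mu^k)$ at $w^{k+1}$ and using (4) gives
$$L(w,\mu^k)-L(w^{k+1},\mu^k)\ge\langle B^k\delta^k,w^{k+1}-w\rangle+\tfrac12\|A(w-w^{k+1})\|^2.$$
This implies (ii). For $w=w^k$, the right side is at least $\|\delta^k\|_W^2$ by (5). The dual update lowers $L$ by a further $\|r^{k+1}\|_{\Gamma^k}^2$, which proves (iii). ∎

## IV. Dual Descent and Rate Analysis

In this section the run is bounded, and $\Delta_k=L^k-f^*$.

**Lemma 2.** *For $k\ge1$, $\ \sum_{i\ge k}d_i\le\Delta_k\le4p^2R^2/(k+1)$.*

*Proof.* The sequence $L^k$ is nonincreasing and bounded, so $r^k\to0$ by Lemma 1(iii). Any accumulation point $w^\infty$ is feasible, and $\lim L^k=\langle c,w^\infty\rangle\ge f^*$. This gives the first inequality.

Taking $w$ optimal in Lemma 1(ii) gives $\Delta_{k+1}\le\sqrt2\,pR\|\delta^k\|_W$. The numbers $x_k=\Delta_k/(2p^2R^2)$ thus satisfy $x_1\le1$ and $x_{k+1}+x_{k+1}^2\le x_k$. As long as $x_{k+1}>0$,
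$$\frac1{x_{k+1}}-\frac1{x_k}\ge\frac1{1+x_{k+1}}\ge\frac12 .$$
Hence $x_k\le2/(k+1)$. ∎

Lemma 2 already gives $\sqrt{d_k}=O(k^{-1/2})$ at every iteration. To improve on this, we compare the Lagrangian at the two ends of a window.

**Lemma 3.** *For $0\le i<j$,*
$$\sum_{i<m<j}d_m\le\sqrt2\,p\,\sqrt{d_i+d_j}\sum_{i\le m\le j}\sqrt{d_m}.$$

*Proof.* By Lemma 1(iii), the left side is at most $L(w^{i+1},\mu^i)-L(w^{j+1},\mu^j)$. Insert $L(w^{j+1},\mu^i)$ between these two terms. By Lemma 1(ii) and (3), their difference is at most
$$\langle B^i\delta^i,w^{j+1}-w^{i+1}\rangle+\langle\mu^i-\mu^j,r^{j+1}\rangle
=\sum_{i<m\le j}\langle B^i\delta^i,\delta^m\rangle+\sum_{i\le m<j}\langle\Gamma^mr^{m+1},r^{j+1}\rangle.$$
By Lemma 1(i) and (2), this is at most
$$\sqrt2\,p\sum_{i\le m\le j}\big(\|\delta^i\|_W\|\delta^m\|_W+\|r^{j+1}\|_\Gamma\|r^{m+1}\|_\Gamma\big).$$
Apply the Cauchy–Schwarz inequality to each summand. ∎

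We use Hardy's inequality [5, Theorem 326] in the following form: for $q_0,\dots,q_m\ge0$,
$$\sum_{i=0}^m\Big(\frac{q_0+\dots+q_i}{i+1}\Big)^2\le4\sum_{i=0}^mq_i^2.$$

**Lemma 4.** *Let $m\ge1$, $q_0,\dots,q_m\ge0$, and $V_i=q_0^2+\dots+q_i^2$. If $V_{i-1}\le2p\,q_i(q_0+\dots+q_i)$ for $1\le i\le m$, then*
$$q_0^2\le8p\Big(\frac3{m+2}\Big)^{1/(4p)}V_m.$$

*Proof.* Put $\Phi_j=\sum_{i=1}^jV_{i-1}/(i+1)$. The hypothesis, the Cauchy–Schwarz inequality and Hardy's inequality give $\Phi_j\le4pV_j$ for $j\le m$. Therefore, for $1\le j<m$,
$$\Phi_{j+1}=\Phi_j+\frac{V_j}{j+2}\ge\Big(1+\frac1{4p(j+2)}\Big)\Phi_j\ge\Big(\frac{j+3}{j+2}\Big)^{1/(4p)}\Phi_j.$$
Multiply these inequalities, and use $\Phi_1=q_0^2/2$ and $\Phi_m\le4pV_m$. ∎

Fix $k\ge2$ and $m=\lfloor k/2\rfloor$. Set $q_0^2=d_k$ and $q_i^2=d_{k-i}+d_{k+i}$ for $1\le i\le m$. Since $\sqrt{d_{k-i}}+\sqrt{d_{k+i}}\le\sqrt2\,q_i$, Lemma 3 on the windows $[k-i,k+i]$ gives the hypothesis of Lemma 4. Lemma 2 gives $V_m\le\Delta_{k-m}\le8p^2R^2/k$. Consequently
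$$d_k\le64\cdot6^{1/(4p)}\,p^3R^2\,k^{-1-1/(4p)},$$
and $64\cdot6^{1/(4p)}<81$ because $p\ge3$. Together with Lemma 2, this proves the first theorem.

**Theorem 1.** *Under (2), every bounded run of (3) satisfies, for all $k\ge2$,*
$$0\le L^k-f^*\le\frac{4p^2R^2}{k+1},\qquad \min_{k\le i\le2k}\sqrt{d_i}\le\frac{2pR}{k+1},\qquad \sqrt{d_k}\le9p^{3/2}R\,k^{-\frac12-\frac1{8p}}.$$

## V. Slow Programs, Initialization, and Boundedness

From now on the parameters are constant, $B=B^k$, and $M\ge7$. It suffices to treat $N=1$. For larger $N$, give every consensus block the same constraints and initial values, so that each reproduces the run for $N=1$.

Choose a scale $g>0$ for the constraints, and put
$$\varepsilon=\min\{1,g\},\qquad \chi=1+\frac{2(\sigma+\tau+2\rho+2\rho\varepsilon^2)}{\rho g^2},\qquad t=\chi\tan\frac\pi M. \tag{6}$$
Suppose that $\kappa\in(0,1)$ satisfies
$$t<\tfrac12(1-\kappa)^2. \tag{7}$$
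Such $g$ and $\kappa$ exist, because $\tan(\pi/7)<1/2$ and $\chi\to1$ as $g\to\infty$. Define
$$s=\frac{1-\kappa^2}2,\qquad \beta=\frac{s-t\kappa}{t+s\kappa},\qquad \nu=\frac{\ln(1/\kappa)}{\ln(\beta/\kappa)}. \tag{8}$$
Condition (7) is equivalent to $\beta>1$. Also $\beta\kappa<1$, so $1/2<\nu<1$.

The program depends on integers $J\ge2$ and $K$ such that
$$K(\kappa/\beta)^{J-2}\ge\ell_*, \tag{9}$$
where $\ell_*$ is a sufficiently large constant. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $M,g,\kappa$ and the parameters of the algorithm. They never depend on $J$ or $K$. Those in Lemmas 5–11 are also independent of $\ell_*$, which is fixed last.

The variables will form $J$ *cells*. During phase $j$, cell $j$ falls from height about $\kappa^{j-1}$ to zero at speed about $\beta^{j-1}/K$, and the sweep raises cell $j+1$ as it falls. The first phase takes about $K$ iterations. The later phases are shorter and faster.

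We begin with the constraints. Let $S$ be the skew-symmetric $J\times J$ matrix with $S_{ij}=s\kappa^{i-j-1}$ for $i>j$. It is a section of a Toeplitz operator whose symbol has modulus
$$\frac{(1-\kappa^2)|\sin\varphi|}{1-2\kappa\cos\varphi+\kappa^2}\le1,$$
so $\|S\|\le1$. Put
$$\xi=\sqrt{s/(\kappa t)}\ge1,\qquad \Xi=\operatorname{diag}(1,\dots,1,\xi),\qquad Q=g^2(I+\mathrm i\,\Xi^{-1}S\,\Xi^{-1}).$$
The matrix $Q$ is Hermitian, with $0\preceq Q\preceq2g^2I$. Let $F=Q^{1/2}$, $\omega=e^{2\pi\mathrm i/M}$, and $C_l=\operatorname{Re}(\omega^lF)$. The variable is $Z=(Z_1,\dots,Z_M)$ with $Z_l\in\mathbb R^J$, and the constraints are
$$\varepsilon(Z_l-Z_{l+1})=0\quad(1\le l\le M,\ Z_{M+1}=Z_1),\qquad \sum_{l=1}^MC_lZ_l=0. \tag{10}$$
Written as pairs of inequalities, they satisfy $\|G_{1,l}\|^2\le2(2\varepsilon^2+2g^2)\le(3g)^2$.

We first analyze (3) with the slack block deleted, and restore the slacks afterwards. Thus $w=(X,Z)$, $b=0$, and the rows of $A$ come in opposite pairs. Lemma 1 applies to this reduced scheme as well.

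Cell $j$ consists of the $j$-th coordinates of the $2M$ vectors $X_l,Z_l$. Define $Ey=(\Xi y,\dots,\Xi y)$, with $2M$ copies. Let $y_j(w)$ be the smallest coordinate of $w$ in cell $j$, divided by $\Xi_{jj}$. The norms of $A,B,E,W^{\pm1}$ and $\Gamma^{\pm1}$ are bounded by constants.

**Lemma 5.** *We have $\ker A=\operatorname{range}E$ and $\|w-Ey(w)\|\lesssim\|Aw\|$. Moreover,*
$$E^TBE=h\,(t\,\Xi^2+S),\qquad h=\tfrac12\rho Mg^2\cot(\pi/M).$$

*Proof.* Since $\sum_lC_l=0$, we have $AE=0$. The consensus rows and the first group of rows in (10) bound all differences between the $2M$ vectors by a constant times $\|Aw\|$. This proves the first two claims.

Let $E_0=E\,\Xi^{-1}$. By (5), the symmetric part of $E_0^TBE_0$ is
$$E_0^TWE_0=M(\sigma+\tau+2\rho+2\rho\varepsilon^2)I+\rho\sum_lC_l^TC_l.$$
The skew part is $\frac12E_0^T(U^T-U)E_0$. The consensus rows and the first group in (10) contribute only multiples of $I$ to $E_0^TUE_0$, so the skew part equals $\rho\sum_{l>l'}(C_l^TC_{l'}-C_{l'}^TC_l)$. Now
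$$C_l^TC_{l'}=\tfrac12\operatorname{Re}\big(\omega^{l+l'}F^TF+\omega^{l'-l}Q\big).$$
It follows that $\sum_lC_l^TC_l=\frac M2\operatorname{Re}Q$, and that
$$\sum_{l>l'}(C_l^TC_{l'}-C_{l'}^TC_l)=\sum_{m=1}^{M-1}(M-m)\sin\frac{2\pi m}M\;\operatorname{Im}Q=\frac M2\cot\frac\pi M\;\operatorname{Im}Q.$$
By (6), $E_0^TBE_0=h(tI+\Xi^{-1}S\,\Xi^{-1})$. Multiply by $\Xi$ on both sides. ∎

Next come the objective and the box. For $1\le j<J$, put
$$a_j=\beta^{j-1}/K,\qquad \bar c_j=(t+s\kappa)a_j,\qquad v^j=a_jE(\kappa e_{j+1}-e_j),$$
where $e_j$ is the $j$-th unit vector. Put also $\bar c_J=0$, $v^J=0$ and $a=a_{J-1}$. Since $\beta>1$, we have $\sum_ja_j\lesssim a$. Since $\beta^2<\beta/\kappa$, (9) gives $a\le K^{-1/2}$.

The objective is $f(Z)=(h/M)\sum_l\langle\bar c,Z_l\rangle$, so that $E^Tc=h\bar c$. Coordinates in cells $1,\dots,J-1$ range over $[0,\bar u]$, and those in cell $J$ range over $[-\bar u,\bar u]$. The number $\bar u\ge3$ is fixed in Lemma 8, and no constant before that point depends on it. The center of this box satisfies (10), so translating it to the origin, as in [1], leaves (10) unchanged.

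We have $f^*=0$ and $L(w,0)\ge0$ on $\Omega$. The initial primal point is $w^0=Ee_1$. Then $r^0=0$ and $L^0=h\bar c_1\asymp1/K$, whatever $\mu^0$ is.

**Lemma 6.** *We have $L^0+\langle Bv^1,w^0\rangle=0$. For $1\le j<J$ and $w\in\Omega$,*
$$\langle c,v^j\rangle=-\|v^j\|_W^2,\qquad \langle B(v^{j+1}-v^j),w\rangle\lesssim a_j\big(y_j(w)+\|Aw\|\big).$$

*Proof.* Lemma 5, together with $s-t\kappa=\beta(t+s\kappa)$ and $t\xi^2=s/\kappa$, gives
$$\frac1h(E^TBv^j)_i=\begin{cases}s(1-\kappa^2)\kappa^{j-i-1}a_j,&i<j,\\ -\bar c_i,&i=j,\ j+1,\\ 0,&i>j+1.\end{cases} \tag{11}$$
The two equalities follow, since $\|v^j\|_W^2=\langle Bv^j,v^j\rangle$ by (5).

By (11) and $\beta\kappa<1$, every entry of $E^TB(v^{j+1}-v^j)$ other than the $j$-th is nonpositive, and the $J$-th is zero. This includes the case $j=J-1$. The $j$-th entry is $O(a_j)$. Since $y_i(w)\ge0$ for $i<J$, the inequality follows on writing $w=Ey(w)+O(\|Aw\|)$. ∎

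The initial multiplier is found by prescribing the multiplier at a distant final time.

**Lemma 7.** *There is a vector $\mu^0$ for which $L^k\ge0$ and $\|\mu^k\|\lesssim K^{-1/2}$ for all $k$. In particular, $\sum_kd_k\lesssim1/K$.*

*Proof.* Fix a horizon $m$. The map $\mu^0\mapsto\Gamma\sum_{k=1}^mr^k$ sends the subspace $\Gamma\operatorname{range}A$ into itself. It is continuous because the subproblems are strongly convex, and bounded because $\Omega$ is compact. By Brouwer's theorem it has a fixed point. For this initial value $\mu^m=0$, so $L^k\ge L^m\ge0$ for $k\le m$, and $d_k\lesssim1/K$ for $k<m$.

Let $k<m$. By Lemma 5, and since $K\ge\ell_*$ is large, the coordinates within any cell of $w^{k+1}$ differ by less than $1$. No cell touches both ends of its interval, so the entries of $\zeta^{k+1}$ within a cell have a common sign. Hence, by (4),
$$\|\zeta^{k+1}\|\le\|E^T\zeta^{k+1}\|=\|E^T(c+B\delta^k)\|\lesssim K^{-1/2}.$$
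Using (4) again gives $\|A^T\mu^k\|\lesssim K^{-1/2}$.

Write $\mu^k=\Gamma Az$ with $z\perp\ker A$. Lemma 5 gives $\|z\|\lesssim\|Az\|$. Therefore
$$\|Az\|_\Gamma^2=\langle A^T\mu^k,z\rangle\lesssim K^{-1/2}\|Az\|,$$
and $\|\mu^k\|\lesssim K^{-1/2}$ uniformly in $m$. Let $m\to\infty$ along a subsequence on which $\mu^0$ converges. Both bounds pass to the limit by continuity. ∎

This run extends to the full algorithm. Add one constant of order $K^{-1/2}$ to every multiplier component, large enough that $\mu^k>0$ and $\mu^k+r^{k+1}>0$ for all $k$. The rows come in opposite pairs, so with zero slacks this changes neither $L^k$ nor the updates of $X$ and $Z$. If the slacks are zero at iteration $k$, the gradient at zero of their subproblem is $\sqrt\rho(\mu^k+r^{k+1})>0$, so they remain zero. We obtain a bounded run of (3) with the same $X^k,Z^k,L^k$ and $d_k$, and may continue with the reduced scheme.

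Define $k_0=0$ and
$$k_j=\inf\{k\ge k_{j-1}:y_j(w^{k+1})=0\}\qquad(1\le j<J).$$
Phase $j$ consists of the steps $k_{j-1}\le k<k_j$, and phase $J$ of the steps $k\ge k_{J-1}$.

**Lemma 8.** *For a suitable constant $\bar u$, we have $k_{J-1}\lesssim K$, and $\|w^k\|_\infty\le\bar u-2$ for $k\le k_{J-1}$. Every step $k$ of phase $j$ satisfies*
$$\langle B\delta^k,v^j\rangle\ge\|v^j\|_W^2, \tag{12}$$
*and $\|\delta^k\|\gtrsim1/K$ if $j<J$.*

*Proof.* Inequality (12) is trivial for $j=J$. Call a step $k<k_{J-1}$ *regular* if $\|w^{k+1}\|_\infty<\bar u$. At a regular step of phase $j$, the vector $\zeta^{k+1}$ vanishes on cell $j$ and is nonpositive on cell $j+1$. Thus $\langle\zeta^{k+1},v^j\rangle\le0$. Taking the inner product of (4) with $v^j$ and using Lemma 6 gives (12).

Lemma 1(i) then gives $\|\delta^k\|\gtrsim a_j\ge1/K$, so $\|\delta^k\|\lesssim Kd_k$. By Lemma 7, the regular steps have total length at most a constant $C_0$ independent of $\bar u$.

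Set $\bar u=C_0+3$. A first nonregular step $k<k_{J-1}$ would satisfy $\|w^{k+1}\|_\infty\le1+C_0+\|\delta^k\|<\bar u$, a contradiction. So all steps before $k_{J-1}$ are regular, and the claims follow. ∎

We now show that the run follows the velocities $v^j$. Let $j(k)$ be the phase of step $k$, and put
$$\mathcal E=\sum_{k\ge0}\big(\|\delta^k-v^{j(k)}\|_W^2+\|r^{k+1}\|_\Gamma^2\big).$$
This sum is finite by Lemmas 7 and 8.

**Lemma 9.** *$\mathcal E\lesssim a^2$. In particular, $\|\delta^k\|\lesssim a$ for all $k$.*

*Proof.* Put $\Psi_j^k=L^k+\langle Bv^j,w^k\rangle$. Since $Av^j=0$, (5) gives
$$2\langle Wv^j,\delta^k\rangle=\langle Bv^j,\delta^k\rangle+\langle B\delta^k,v^j\rangle.$$
For a step of phase $j$, Lemma 1(iii) and (12) yield
$$\begin{aligned}\Psi_j^k-\Psi_j^{k+1}&\ge d_k-\langle Bv^j,\delta^k\rangle\\
&=\|\delta^k-v^j\|_W^2+\|r^{k+1}\|_\Gamma^2+\langle B\delta^k,v^j\rangle-\|v^j\|_W^2\\
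&\ge\|\delta^k-v^j\|_W^2+\|r^{k+1}\|_\Gamma^2.\end{aligned}$$
Sum over all steps. We have $\Psi_1^0=0$ and $\Psi_J^k=L^k\ge0$, so only the changes of phase remain:
$$\mathcal E\le\sum_{j<J}\langle B(v^{j+1}-v^j),w^{k_j}\rangle\lesssim\sum_{j<J}a_j\big(y_j(w^{k_j})+\|r^{k_j}\|\big).$$
Because $y_j(w^{k_j+1})=0$, we have $y_j(w^{k_j})\le\|\delta^{k_j}\|\lesssim a+\sqrt{\mathcal E}$. Also $\|r^{k_j}\|\lesssim\sqrt{\mathcal E}$. Thus $\mathcal E\lesssim a(a+\sqrt{\mathcal E})$, which proves the lemma. ∎

For $j<J$, let $\ell_j=k_j-k_{j-1}$ be the length of phase $j$. Let $\bar\ell_j=K(\kappa/\beta)^{j-1}$, so that $a_j\bar\ell_j=\kappa^{j-1}$.

**Lemma 10.** *$\ell_j\ge\bar\ell_j/2$ for $1\le j<J$.*

*Proof.* Take a coordinate of cell $j$ that vanishes at time $k_j+1$. Its value at time $k_j$ is $O(a)$. If $j\ge2$, its value at time $k_{j-2}$ is nonnegative. By Lemma 9 and the Cauchy–Schwarz inequality, its change over phases $j-1$ and $j$ is
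$$\kappa a_{j-1}\ell_{j-1}-a_j\ell_j+O\big(a\sqrt{\ell_{j-1}+\ell_j}\big).$$
If $j=1$, it starts at $1$ and changes by $-a_1\ell_1+O(a\sqrt{\ell_1})$.

Put $x_0=1$ and $x_j=\ell_j/\bar\ell_j$. Dividing by $\kappa^{j-1}$ gives, in both cases,
$$x_j\ge x_{j-1}-\eta_j\sqrt{1+x_{j-1}+x_j},\qquad 0\le\eta_j\lesssim\frac{a}{a_j\sqrt{\bar\ell_j}}\le\frac{(\beta\kappa)^{(J-1-j)/2}}{\sqrt{\ell_*}}.$$
Since $\beta\kappa<1$, a large $\ell_*$ ensures $\sum_j\eta_j\le1/8$. Bounding the square root by $(1+x_{j-1})+(1+x_j)$ gives
$$(1+\eta_j)(1+x_j)\ge(1-\eta_j)(1+x_{j-1}).$$
Hence $1+x_j\ge2\prod_i(1-2\eta_i)\ge3/2$. ∎

Cell $J$ therefore reaches a speed of order $a$, and then it stops. The variable $Z$ can be stopped in the interior of the box only through the consensus rows, and this forces a large consensus residual.

**Lemma 11.** *There is an iteration $k$ with $K/4\le k\lesssim K$ and $\|Z^k-X^k\|\gtrsim a$.*

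*Proof.* Let $z^k$ be the coordinate of $Z_1^k$ in cell $J$. The corresponding entry of $v^{J-1}$ is $\xi\kappa a\ge\kappa a$, and that of $v^J$ is zero. By Lemma 9 there is a constant integer $m$ such that $z^{k+1}-z^k$ differs from the entry of $v^{j(k)}$ by more than $\kappa a/3$ at fewer than $m$ steps.

Take $\ell_*\ge4m$. By Lemma 10, phase $J-1$ has at least $m$ steps. Among its last $m$ steps there is one, $k'$, with increment at least $2\kappa a/3$. Among the first $m$ steps of phase $J$ there is one, $k''$, with increment at most $\kappa a/3$.

By Lemma 8 and $\|\delta^k\|\lesssim K^{-1/2}$, the coordinate $z$ stays interior up to time $k''+1$. Its component of (4) involves only $\tau(z^{k+1}-z^k)$ and the two consensus rows. Subtract this equation at consecutive steps and use the dual update. For $k'\le k<k''$, this gives
$$|z^{k+2}-2z^{k+1}+z^k|\lesssim\|Z^{k+1}-X^{k+1}\|+\|Z^{k+2}-X^{k+2}\|.$$
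There are fewer than $2m$ such inequalities, and their left sides sum to at least $\kappa a/3$. Hence $\|Z^k-X^k\|\gtrsim a$ for some $k$ within $m$ of $k_{J-1}$. Finally, $K/2\le k_{J-1}\lesssim K$ and $m\le K/4$. ∎

Two choices of $J$ complete the construction.

(a) Take the largest $J$ allowed by (9). Then $J=O(\log K)$ and $\bar\ell_{J-1}\asymp1$, so by (8)
$$a=\kappa^{J-2}/\bar\ell_{J-1}=\bar\ell_{J-1}^{\,\nu-1}K^{-\nu}\asymp K^{-\nu}.$$
Each slack bound prescribed in [1] is, up to a fixed margin, the maximum of the corresponding row over the box. It is therefore $O(\sqrt J)$. There are $O(J)$ coordinates in all, so $R=O(J)$.

(b) Take $J=2$, so that $R=O(1)$. Lemmas 8 and 10 give $d_k\gtrsim K^{-2}$ for $k<K/2$. Hence $L^k\ge\sum_{i\ge k}d_i\gtrsim1/K$ for $k\le K/4$.

We have proved the following.

**Theorem 2.** *Fix $N$, $M\ge7$, and any constant positive parameters common to the consensus blocks. Let $g,\kappa$ satisfy (7), and let $\nu$ be given by (8). For every sufficiently large $K$ there are two programs with $\|G_{i,l}\|\le3g$. Each has a run of (3) whose multiplier components are positive and uniformly $O(K^{-1/2})$, with the following properties.*

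(i) *The first program has $O(\log K)$ variables and $R=O(\log K)$. At some iteration $k$ with $K/4\le k\lesssim K$,*
$$\|Z^k-X_i^k+Y_i^{+,k}\|\gtrsim k^{-\nu}.$$

(ii) *The second program has $2M$ variables and $R=O(1)$. At every iteration $k\le K/4$,*
$$\sqrt{d_k}\gtrsim1/K,\qquad L^k-f^*\gtrsim1/K.$$

Part (ii) shows that the first two bounds of Theorem 1 have the optimal order in $k$. Part (i) gives $\nu_M\le\nu<1$.

To estimate $\nu$, let $M\ge12\chi$ and $\kappa=1/4$. Then $t\le3.22\chi/M<9/32$, so (7) holds. Formula (8) becomes
$$\nu=\frac1{2-x},\qquad x=\frac1{\ln4}\,\ln\frac{15+128t}{15-8t}\in(0,1).$$
The derivative of the last logarithm with respect to $t$ is at most $136/15$ on $[0,9/32]$. Hence $x\le6.6t$, and
$$\nu-\tfrac12=\frac{x}{2(2-x)}\le3.3t\le\frac{11\chi}M.$$
For $M>12$ we may let $g\to\infty$, so that $\chi\to1$. For $7\le M\le12$, the bound $\nu_M\le\frac12+\frac{11}M$ already follows from $\nu_M<1$. Combining these facts with Theorem 1 gives the main result.

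**Theorem 3 (last-iterate exponent).** *For every $N$ and all constant positive parameters common to the consensus blocks,*
$$\nu_M\ge\frac12+\frac1{8(M+2)}\quad(M\ge1),\qquad\qquad \nu_M<1\ \text{ and }\ \nu_M\le\frac12+\frac{11}M\quad(M\ge7).$$
*If Definition 1 is restricted to programs with $\|G_{i,l}\|\le3g$, for any fixed $g>0$, the exponent is still at most $\frac12+11\chi/M$ whenever $M\ge12\chi$. Here $\chi$ is given by (6) and does not depend on $M$.*

## VI. Discussion and Summary

For bounded runs with constant parameters, the uniform last-iterate exponent of the algorithm of [1] is $\frac12+\Theta(1/M)$. The faster rate expected in [1] exists for each $M$, but the gain in the exponent vanishes as the variables are divided more finely. The Lagrangian gap and the best iterate keep the rate $O(1/k)$.

Several points about scope and earlier work should be recorded.

First, boundedness of the multipliers is a hypothesis of Theorem 1, as it is in [1]. For the slow programs it is proved. Their initial multipliers come from a fixed-point argument, and their initial values are not the particular ones proposed in [1]. The programs also depend on $K$. They therefore limit uniform bounds, and say nothing about the eventual rate on one fixed program.

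Second, [1] and [2] also consider dual rules with built-in bounds, which skip an update that would leave an interval $[0,u_\mu]$. The multipliers in Theorem 2 are positive and $O(K^{-1/2})$, so for fixed $u_\mu>0$ and large $K$ no update is skipped. Theorem 2 thus remains true when this safeguard is added to (3). Theorem 1 does not cover runs in which updates are skipped.

Third, the triangular part of a Gauss–Seidel sweep is a known source of difficulty. Cyclic coordinate descent can lose polynomial factors in the dimension [6], its worst-case constants grow with the number of blocks [7], and three-block ADMM can diverge [8]. Here the number of subblocks changes the exponent. Sharp last-iterate rates for classical splitting methods are given in [9]. Those concern averaged operators and dual ascent, and do not apply to (3).

Fourth, two ideas are borrowed from other fields. The passage from a window inequality to a power gain in Lemma 4 is modeled on hole filling in elliptic regularity [10]. The motion of the cells is an obliquely reflected flow in an orthant, in the spirit of [11], and their successive emptying resembles the buffer cascades of [12].

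Finally, two questions remain open. We do not know whether $\nu_M=1$ for any $M\le6$. We also do not know whether $M(\nu_M-\frac12)$ converges, and Theorem 3 only confines its limit points to $[1/8,11]$.

## References

[1] L. Tao, *Distributed computing for huge-scale linear programming*, arXiv:2408.06204 (2024).

[2] L. Tao, *Distributed computing for huge-scale aggregative convex programming*, arXiv:2603.00557 (2026).

[3] K. Sun and X. A. Sun, *Dual descent ALM and ADMM*, arXiv:2109.13214 (2021).

[4] A. Beck and L. Tetruashvili, *On the convergence of block coordinate descent type methods*, SIAM J. Optim. **23**, 2037 (2013).

[5] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. (Cambridge University Press, 1952).

[6] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program. **185**, 487 (2021).

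[7] Y. Kamri, F. Glineur, J. M. Hendrickx, and I. Necoara, *On the worst-case analysis of cyclic block coordinate descent type algorithms*, arXiv:2507.16675 (2025).

[8] C. Chen, B. He, Y. Ye, and X. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program. **155**, 57 (2016).

[9] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in *Splitting Methods in Communication, Imaging, Science, and Engineering* (Springer, 2016).

[10] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math. **5**, 299 (1971).

[11] J. M. Harrison and M. I. Reiman, *Reflected Brownian motion on an orthant*, Ann. Probab. **9**, 302 (1981).

[12] P. R. Kumar and T. I. Seidman, *Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems*, IEEE Trans. Automat. Control **35**, 289 (1990).
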